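# Sharp Constants in Private Constrained Group-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the constrained group-objective optimization problem for which Alabi & Wiggins (2023) prove excess risk lower bounds of $\Omega(K/\epsilon n)$ under pure differential privacy and $\Omega(\sqrt K/\epsilon n)$ under approximate differential privacy. We determine its minimax excess risk, including the leading constant, as the dimension $K$ grows. For $n\gg K/\epsilon$, the risk is asymptotic to $0.1034\ldots\cdot K/(\epsilon n)$ when $\delta=0$ and $\ln n\ll K$. It is asymptotic to $\varphi^{-5/2}\sqrt{K\ln(1/\delta)}/(\epsilon n)$ when $\ln n\ll\ln(1/\delta)\ll K$, where $\varphi$ is the golden ratio. Both lower bounds hold with probability tending to one, and both are attained by new algorithms. The objective depends only on the sum of the records, but an optimal algorithm must use more than this sum. Every algorithm that sees only the sum, including the Gaussian, $K$-norm and exponential mechanisms, loses a factor of at least $5.8$ in the pure case and $2\sqrt2$ in the approximate case.

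## 1 Introduction

Models trained on personal data are often required to satisfy both differential privacy (DP) (Dwork et al., 2006) and constraints on their performance across groups. Constrained group-objective optimization (CGOO) is a common abstraction of such tasks (Alabi, 2019). Alabi & Wiggins (2023, Theorems 5.1 and 5.2) measure the cost of privacy through a linear CGOO problem on the unit sphere of $\mathbb R^K$. They show that $\epsilon$-DP forces excess risk $\Omega(K/\epsilon n)$ with probability $1/2$, and that $(\epsilon,o(1/n))$-DP forces excess risk $\Omega(\sqrt K/\epsilon n)$ with probability $1/3$.

The orders of magnitude for this problem are understood. The first bound has the right order (Hardt & Talwar, 2010; Bassily et al., 2014), and the second does after multiplication by $\sqrt{\ln(1/\delta)}$ (Steinke & Ullman, 2016). These results leave the constants unspecified. Since the risk scales as $1/\epsilon$, a constant factor in the risk is the same factor in the privacy budget. We therefore ask: *what is the best possible form of the two lower bounds, and do the standard mechanisms attain it?*

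Our algorithms rest on the observation that *noise is rarely aligned with a record that is present in the dataset*. Standard mechanisms calibrate the whole noise distribution to this rare event. We use less noise and reshape its density on that event, in a way that depends on the individual records.

Our approximate-DP lower bound has to get past a limit of group privacy, which says nothing about changes to more than about $\ln(1/\delta)/\epsilon$ records. We remove a longer chain of correlated clusters, one cluster at a time. Each removal makes one more direction independent of the output, and the resulting gain in probability pays for the next removal.

The results have limits. They are asymptotic in $K$, and we do not claim that the algorithms run in polynomial time. When $\delta$ is only polynomially small in $n$, or $\ln(1/\delta)$ is a small constant multiple of $K$, we do not determine the constant.

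**Our contributions are the following:**

- **Pure DP (Theorem 5.1).** For $K/(2\epsilon)\le n\le e^{o(K)}$, the minimax excess risk is
$$(0.1034\ldots+o(1))\,\frac{K}{\epsilon n}.$$
We also find the constant for every smaller positive limit of $\epsilon n/K$.

- **Approximate DP (Theorem 5.2).** For $n\gg K/\epsilon$ and $\ln n\ll\ln(1/\delta)\ll K$, the minimax excess risk is
$$(\varphi^{-5/2}+o(1))\,\frac{\sqrt{K\ln(1/\delta)}}{\epsilon n},\qquad \varphi=\frac{1+\sqrt5}{2}.$$
The underlying noise reduction also applies to adaptive algorithms such as private gradient descent (Corollary 4.2).

- **A separation (Proposition 6.1).** We find the exact constants for algorithms that see only the sum of the records. They are strictly larger in both cases.

## 2 Background and CGOO on the Sphere

This section fixes the notation and the problem.

**Setup.** A dataset is a list $D=(x_1,\dots,x_n)$ of vectors in $\mathbb R^K$ with Euclidean norm at most $1$. For $I\subseteq[n]$ we write $x_I=\sum_{i\in I}x_i$, and $x_D=x_{[n]}$. Two datasets are neighbors if they differ by the replacement of one record. Our algorithms accept all such datasets, while our lower bounds use only unit vectors.

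**Definition 2.1** (Differential Privacy). *An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$.*

Iterating the definition gives *group privacy*. If $D$ and $D'$ differ in at most $N$ records, then
$$\Pr[\mathcal M(D)\in S]\le e^{\epsilon N}\big(\Pr[\mathcal M(D')\in S]+N\delta\big).\tag{1}$$

**Definition 2.2** (CGOO (Alabi & Wiggins, 2023)). *Given a loss $\ell$, an objective $f$ and a constraint $g$, a decision $\hat c$ has excess risk at most $\alpha$ if*
$$f(\ell(\hat c,D))\le\min_{c:\,g(\ell(c,D))\le0}f(\ell(c,D))+\alpha\quad\text{and}\quad g(\ell(\hat c,D))\le\alpha .$$

We keep the instance of Alabi & Wiggins unchanged. Decisions are unit vectors $c\in\mathbb R^K$, and
$$f(\ell(c,D))=-\tfrac1n\langle c,x_D\rangle,\qquad g(\ell(c,D))=f(\ell(c,D))+\tfrac1n\|x_D\| .$$
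The excess risk of $c$ is then $\mathrm{err}(c,D)/n$, where
$$\mathrm{err}(c,D)=\|x_D\|-\langle c,x_D\rangle .$$

**Remark.** All limits are taken as $K\to\infty$. The parameters $n$, $\delta$ and $\epsilon\in(0,1]$ may vary with $K$. Error terms are uniform over datasets and algorithms, but may depend on quantities declared to be fixed.

**Three Functions.** Adding orthogonal noise of norm $R$ to a sum of norm $s$, and then normalizing, gives error
$$\chi(s,R)=s-\frac{s^2}{\sqrt{s^2+R^2}} .$$
Its maximum over $s$ is $\varphi^{-5/2}R$ (Lemma A.2). For pure DP we also need
$$R_0(a)=\sup_{0<j\le a}\frac{j}{\sqrt{e^{2j}-1}},\qquad \gamma(\lambda)=\sup_{0<s<\lambda}s\Big(1-\sqrt{1-e^{-2s}}\Big).$$
We set $\chi(0,0)=R_0(0)=0$. For $\lambda\ge0.433$ we have $\gamma(\lambda)=0.1034\ldots$ (Lemma A.3).

## 3 Decomposing the Noise Along the Records

Both algorithms measure how much of a noise vector $r$ points along the records. For a threshold $\tau>0$ and $I\subseteq[n]$, define
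$$P_I=\{p:|\langle p,x_i\rangle|\le\tau\text{ for all }i\in I\},\qquad d_I(r)=\operatorname{dist}(r,P_I),$$
$$\Lambda_I(r)=\min_{\theta\in\mathbb R^I}\Big\|r-\sum_{i\in I}\theta_ix_i\Big\|^2+2\tau\|\theta\|_1 .$$

**Lemma 3.1.** *For all $r\in\mathbb R^K$ and $I\subseteq J\subseteq[n]$:*

1. $\|r\|^2=\Lambda_I(r)+d_I(r)^2$.
2. $d_I(r)\le d_J(r)$, *and* $\Lambda_J\big(r+\sum_{i\in J}\theta_ix_i\big)\le\Lambda_I(r)+2\tau\|\theta\|_1$ *for all* $\theta\in\mathbb R^J$.
3. *Some* $k\in\mathbb Z^I$ *satisfies* $\big\|r-\tau\sum_{i\in I}k_ix_i\big\|^2+\tau^2\|k\|_1\le\Lambda_I(r)$.

Part 1 is Lasso duality (Osborne et al., 2000), and Part 3 is a form of Maurey's sparsification argument (Pisier, 1981). A proof is in Appendix B. We use Part 3 together with the bound
$$\sum_{k\in\mathbb Z^n}p^{\|k\|_1}=\Big(\frac{1+p}{1-p}\Big)^n\le e^{3np}\qquad(0<p\le1/3).\tag{2}$$

**Why does this decomposition save budget?** Deleting a record shifts the noise vector by that record and drops one constraint from $P_I$. The shift changes $\Lambda_I$ very little, so almost all of the Gaussian mechanism's privacy loss comes from the term $d_I^2$. We replace this term by one that is linear in $d_I$. As long as $d_I$ is not too large, dropping a constraint can then only increase the density.

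## 4 Record-Aware DP Optimization

We now give the two algorithms and their guarantees. The proofs are in Appendix B.

---

**Algorithm 1** $(\epsilon,\delta)$-DP optimization on the sphere

1. **Input:** $D$, $\epsilon\in(2/n^2,1]$, $\delta\in(0,1)$.
2. Set $t=\sqrt{2\ln(4n^3)}$ and $\displaystyle\sigma=\frac{\sqrt{\ln(e/\delta)}+2t}{\epsilon-2/n^2}$.
3. Set $\tau=t\sigma$, $\ \kappa=t/\sigma$ and $\epsilon_0=\sqrt{\ln(e/\delta)}/\sigma$.
4. For $I\subseteq[n]$, let $\displaystyle E_I(y)=\frac{\Lambda_I(y-x_I)}{2\sigma^2}+\epsilon_0\,d_I(y-x_I)$.
5. Sample $y$ with density proportional to $\displaystyle q_D(y)=(2\pi\sigma^2)^{-K/2}\max_{I\subseteq[n]}e^{-\kappa(n-|I|)-E_I(y)}$.
6. **Return** $y/\|y\|$.

---

**Lemma 4.1.** *The release of $y$ in Algorithm 1 is $(\epsilon,\delta)$-DP. On every dataset, the law of $y$ is within total variation distance $2/n^2$ of $\mathcal N(x_D,\sigma^2\mathrm{Id})$.*

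Lemma 4.1 holds in every dimension. When $\epsilon\ge1/n$ and $\ln n\ll\ln(1/\delta)$, it gives $\sigma\sim\sqrt{\ln(1/\delta)}/\epsilon$ for large $n$. The optimally calibrated Gaussian mechanism needs $\sigma\sim2\sqrt{2\ln(1/\delta)}/\epsilon$ (Balle & Wang, 2018), which is eight times the variance. The same saving is available over many adaptive rounds.

**Corollary 4.2.** *Consider records $z_1,\dots,z_n$ from any domain, and an algorithm that releases $y_m=\sum_i g_m(z_i,y_{<m})+\mathcal N(0,\sigma^2\mathrm{Id})$ in rounds $m=1,\dots,T$. Assume that $\sum_m\|g_m(z,y_{<m})\|^2\le1$ for all $z$ and $y$, and take $\epsilon,\delta,\sigma$ as in Algorithm 1. Then there is an $(\epsilon,\delta)$-DP algorithm whose output is, on every dataset, within total variation distance $2/n^2$ of this transcript.*

**Setup & Notation for Pure DP.** Put $h=\epsilon/K$, $X_I=hx_I$ and $X=hx_D$. Given constants $a,R,b>0$, take $\tau=b^2$ and define
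$$m_I(y)=\sqrt{\max\{b^2,\ d_I(y-X_I)^2,\ \|y-X_I\|^2-R^2\}},$$
$$q^{a,R}_D(y)=\frac1Z\,\mathbf 1\big[\|y\|^2\le R^2+a^2\big]\max_{I\subseteq[n]}e^{-b\epsilon(n-|I|)-Km_I(y)} .$$
Here $Z=\int_b^{\sqrt b}Ke^{-Kj}V(j)\,dj$, where $V(j)$ is the volume of a ball of radius $\sqrt{R^2+j^2}$. The number $Z$ does not depend on the data. We take $b$ small enough for Lemma B.1.

Under pure DP the best noise radius depends on $\|X\|$. Algorithm 2 spends a small part of the budget on choosing it.

---

**Algorithm 2** Pure DP optimization on the sphere

1. **Input:** $D$, $\epsilon$, and a fixed $\eta\in(0,1)$.
2. Set $N=\lceil\eta^{-2}\rceil+1$ and $s_l=l\eta$ for $l=0,\dots,N$.
3. Set weights $G_l\propto\exp\big(-\eta K\,\big|\min\{\|X\|,s_N\}-s_l\big|\big)$ with $\sum_lG_l=1$.
4. For $l<N$, let $q^l_D=q_D^{a,R}$ with $a=s_l+2\eta$ and $R=R_0(a)+\eta$.
5. Let $q^N_D$ be the probability density proportional to $e^{-K\|y-X\|/2}$.
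6. Sample $y$ with density proportional to $\sum_lG_l\,q^l_D(y)$, and **return** $y/\|y\|$.

---

**Lemma 4.3.** *Suppose that $\ln n=o(K)$ and $\epsilon\ge1/n$. For large $K$, Algorithm 2 is $(1+6\eta)\epsilon$-DP. On every dataset, with probability $1-o(1)$, its output satisfies*
$$\mathrm{err}(\hat c,D)\le\big(\chi(s,R_0(s))+\omega(\eta)+o(1)\big)\frac K\epsilon,\qquad s=\frac{\epsilon\|x_D\|}{K},$$
*where $\omega$ is a function of $\eta$ alone that tends to $0$ as $\eta\to0$.*

## 5 Lower Bounds

We now show that neither algorithm can be improved. In the proofs, to *blank* a block of at least two positions means to fill it with the vertices of a fixed regular polygon on the unit circle. These are unit vectors with sum zero. A *cluster* is a block of identical records.

### 5.1 $(\epsilon,0)$ Lower Bound

For pure DP, the lower bound is the packing argument of Hardt & Talwar (2010), carried out with exact exponents. What is new is that this bound can be attained.

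**Theorem 5.1.** *Suppose that $0\le\delta\le e^{-K/2}$, $\ln n=o(K)$ and $\epsilon n/K\to\lambda\in(0,\infty]$. Every $(\epsilon,\delta)$-DP algorithm has a dataset of unit vectors on which, with probability $1-o(1)$, its excess risk is at least*
$$(\gamma(\lambda)-o(1))\,\frac K{\epsilon n}.$$
*Conversely, some $(\epsilon,0)$-DP algorithm has excess risk at most $(\gamma(\lambda)+o(1))K/(\epsilon n)$ with probability $1-o(1)$ on every dataset.*

*Proof.* Fix $0<s<\min\{\lambda,1/2\}$ and $\sqrt{1-e^{-2s}}<u<1$. Put $N=\lfloor sK/\epsilon\rfloor$, so that $2\le N\le n-2$ for large $K$. Let $D_v$ contain $N$ copies of a uniformly random unit vector $v$, with the remaining positions blanked.

Blanking the cluster as well gives a dataset that is independent of $v$. By (1) and Lemma A.1,
$$\Pr[\langle\mathcal M(D_v),v\rangle\ge u]\le e^{sK}\big((1-u^2)^{(K-1)/2}+ne^{-K/2}\big)=o(1).$$
So for some $v$, the error exceeds $N(1-u)$ with probability $1-o(1)$. Let $u$ decrease to $\sqrt{1-e^{-2s}}$ and optimize over $s$. By Lemma A.3, the restriction $s<1/2$ loses nothing.

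For the converse, run Algorithm 2 with $\epsilon/(1+6\eta)$ in place of $\epsilon$. Since $\|x_D\|\le n$, the value $s$ in Lemma 4.3 is below $\lambda$ for large $K$. Lemma A.3 then gives $\chi(s,R_0(s))\le\gamma(\lambda)$. Finally, let $\eta\to0$ sufficiently slowly. $\square$

### 5.2 $(\epsilon,\delta)$ Lower Bound

Here we replace the single cluster by many copies of a chain of clusters.

**Theorem 5.2.** *Let $L=\ln(\epsilon/\delta)$. Suppose that $L\to\infty$, $L=o(K)$ and $\epsilon n/K\to\infty$. Every $(\epsilon,\delta)$-DP algorithm has a dataset of unit vectors on which, with probability $1-o(1)$, its excess risk is at least*
$$(\varphi^{-5/2}-o(1))\,\frac{\sqrt{KL}}{\epsilon n}.$$
*If also $\ln n=o(L)$, then $L\sim\ln(1/\delta)$, and Algorithm 1 has excess risk at most $(\varphi^{-5/2}+o(1))\sqrt{KL}/(\epsilon n)$ with probability $1-o(1)$ on every dataset.*

The lower bound does not need the hypothesis $\delta=o(1/n)$. The next lemma supplies the chain. Its $k$-th cluster has direction $v_k$ and size $j_k$, in units of $L/\epsilon$.

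**Lemma 5.3.** *For each $\mu\in(0,1)$ there are an integer $T$, positive numbers $j_1,\dots,j_T,z_1,\dots,z_T$, and unit vectors $v_1,\dots,v_T\in\mathbb R^T$ such that:*

1. *the first $k-1$ coordinates of $v_k$ vanish;*
2. $\sum_kj_kv_k=(z_1,\dots,z_T)$;
3. $j_1<1$, $\ j_{k+1}=z_k^2/(2\mu)$ *for* $k<T$, *and* $z_T^2/(2\mu)>1$.

*Proof.* Choose $w_1\in(\mu,1)$ and put $w_{k+1}=(w_k^2+\mu^2)/(2\mu)$. Then $w_{k+1}-w_k=(w_k-\mu)^2/(2\mu)$, so $w_k$ increases to infinity. Take $T$ with $w_T^2>2\mu$.

Set $z_T=w_T$ and $j_1=w_1$. For $k<T$, set $z_k=\sqrt{w_k^2-\mu^2}$ and $j_{k+1}=w_{k+1}-\mu$. This gives Part 3.

Let $e_k$ be the standard basis. Put $v_T=e_T$ and $v_k=(z_ke_k+\mu v_{k+1})/w_k$ for $k<T$. These are unit vectors that satisfy Part 1. Finally,
$$\sum_kj_kv_k=\sum_{k<T}(w_kv_k-\mu v_{k+1})+w_Tv_T=\sum_kz_ke_k.\qquad\square$$

*Proof of Theorem 5.2.* Put $R_*=\sqrt{KL}/\epsilon$ and $\xi=\sqrt{L/K}=o(1)$. Fix $t>0$ and $u\in(0,1)$ with $u/\sqrt{1-u^2}>t$. We will find a dataset such that
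$$\|x_D\|\sim tR_*\quad\text{and}\quad\Pr\big[\langle\mathcal M(D),x_D\rangle\ge u\|x_D\|\big]=o(1).\tag{3}$$
Taking $t=\varphi^{-1/2}$ and letting $u$ decrease to $1/\varphi$ then proves the lower bound, because $t(1-u)\to\varphi^{-5/2}$.

Fix $\mu\in(0,1)$ with
$$\frac{u}{t\sqrt{1-u^2}}>\frac1{\sqrt\mu},\tag{4}$$
and apply Lemma 5.3. The quantities $T,j_k,z_k,v_k$ are now constants.

**The dataset.** Let $N_k=\lceil j_kL/\epsilon\rceil$ and $\zeta=\sum_kN_kv_k\in\mathbb R^T$, so that $\zeta_k\sim z_kL/\epsilon$. The hypotheses allow us to choose an integer $M$ with
$$K/L\ll M\ll\min\{K,\ \epsilon n/L\}.$$
Draw a uniformly random orthonormal system $e_0,(e_{g,k})_{g\le M,\,k\le T}$ in $\mathbb R^K$.

Chain $g$ consists of $T$ clusters, the $k$-th of which has $N_k$ copies of $\sum_i(v_k)_ie_{g,i}$. The sum of chain $g$ is $W_g=\sum_k\zeta_ke_{g,k}$. Put
$$N_0=\Big\lceil\sqrt{t^2R_*^2+M\|\zeta\|^2}\Big\rceil,\qquad s=\sqrt{N_0^2-M\|\zeta\|^2},$$
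and add $N_0$ copies of the unit vector $(se_0-\sum_gW_g)/N_0$.

We have $N_0=O(\sqrt M\,L/\epsilon)=o(R_*^2)$, so $s\sim tR_*$. In total we have used $O(ML/\epsilon)=o(n)$ positions, and we blank the rest. The resulting dataset $D$ has $x_D=se_0$. Note also that $\zeta_k/s\sim z_k\xi/t$.

**Choosing one chain.** Let $c=\mathcal M(D)$. By Bessel's inequality, some fixed index $g$ satisfies $\mathbb E\sum_k\langle c,e_{g,k}\rangle^2\le1/M=o(\xi^2)$. By Markov's inequality, with probability $1-o(1)$,
$$\max_k|\langle c,e_{g,k}\rangle|=o(\xi).\tag{5}$$

Let $a=se_0-W_g$, so that $\|a\|^2=s^2+\|\zeta\|^2$. Let $\mathcal F$ consist of $a$ and the vectors $e_{g',k}$ with $g'\ne g$. It determines every record outside chain $g$. Let $H$ be the orthogonal complement of these vectors, so $\dim H=(1-o(1))K$.

The projection of $e_{g,k}$ onto $H$ is
$$e_k'=e_{g,k}+\frac{\zeta_k}{\|a\|^2}\,a .$$
These projections have the deterministic Gram matrix $\mathrm{Id}-\zeta\zeta^\top/\|a\|^2=\mathrm{Id}+O(\xi^2)$. Apply Gram–Schmidt to them in the order $T,T-1,\dots,1$. This gives orthonormal vectors $b_T,\dots,b_1$ with $\|b_k-e'_k\|=O(\xi^2)$.

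By rotation invariance, given $\mathcal F$, the $b_k$ form a uniformly random orthonormal system in $H$. By Part 1 of Lemma 5.3, cluster $k$ of chain $g$ is determined by $\mathcal F$ and $b_k,\dots,b_T$.

**Accuracy forces correlation.** For a unit vector $c$, let $Y(c)$ be its projection onto $H$, rescaled to norm one, with $Y(c)=0$ if the projection vanishes. Define
$$S_k=\{c:\langle Y(c),b_i\rangle\ge z_i\xi/\sqrt\mu\ \text{ for all }i\ge k\}.$$
Suppose that $\langle c,e_0\rangle\ge u$ and that (5) holds. Then $\langle c,a\rangle/\|a\|\ge u-o(1)$, so the projection of $c$ onto $H$ has norm at most $\sqrt{1-u^2}+o(1)$. Moreover,
$$\langle c,b_k\rangle=\langle c,e_{g,k}\rangle+\frac{\zeta_k\langle c,a\rangle}{\|a\|^2}+O(\xi^2)\ge\Big(\frac{z_ku}{t}-o(1)\Big)\xi .$$
By (4), $c\in S_1$ for large $K$. It remains to show that $\Pr[\mathcal M(D)\in S_1]=o(1)$.

**Removing the clusters.** Let $D_k$ be $D$ with clusters $1,\dots,k-1$ of chain $g$ blanked. Put $p_k=\Pr[\mathcal M(D_k)\in S_k]$, with $p_{T+1}=1$.

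Condition on $\mathcal F$, on $b_{k+1},\dots,b_T$ and on $\mathcal M(D_{k+1})$. Then $b_k$ is still uniform on the unit sphere of a subspace of dimension $(1-o(1))K$. Lemma A.1 gives
$$\Pr[\mathcal M(D_{k+1})\in S_k]\le e^{-Lz_k^2/(2\mu)+o(L)}\,p_{k+1}.$$
Apply (1) to $D_k$ and $D_{k+1}$ for each value of the orthonormal system, and average. Since $N_k\delta=O(L)e^{-L}$, we obtain
$$p_k\le e^{j_kL+o(L)}\big(e^{-Lz_k^2/(2\mu)}\,p_{k+1}+e^{-L}\big).$$
By Part 3 of Lemma 5.3, downward induction gives $p_k\le e^{(j_k-1)L+o(L)}$ for $k=T,\dots,1$. Since $j_1<1$, we conclude that $p_1=o(1)$. Some value of the orthonormal system therefore satisfies (3).

**The upper bound.** Suppose that $\ln n=o(L)$. Since $\epsilon\ge1/n$ for large $K$, we have $L\sim\ln(1/\delta)$, and Algorithm 1 has $\sigma\sqrt K\sim R_*$. Write $x_D=\|x_D\|e$ for a unit vector $e$. By Lemma 4.1, with probability $1-o(1)$, the noise $r=y-x_D$ satisfies $\|r\|\le(1+o(1))R_*$ and $\langle r,e\rangle=o(R_*)$. Lemma A.2 bounds the error by $(\varphi^{-5/2}+o(1))R_*$. $\square$

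## 6 Comparison with Sum-Based Algorithms

Call an algorithm *sum-based* if the law of its output depends on $D$ only through $x_D$. For our problem, this includes output perturbation, objective perturbation, the exponential mechanism with score $-f$, and full-batch noisy gradient descent on $f$.

**Proposition 6.1.** *Let $\epsilon n/K\to\infty$. For sum-based $(\epsilon,0)$-DP algorithms, the lower bound of Theorem 5.1 holds with constant $2\varphi^{-5/2}$. For sum-based $(\epsilon,\delta)$-DP algorithms, the lower bound of Theorem 5.2 holds with constant $2\sqrt2\,\varphi^{-5/2}$.*

The proof is in Appendix C. By Lemma A.2, the first constant is attained by adding noise with density proportional to $e^{-\epsilon\|r\|/2}$ and normalizing. The second is attained by the Gaussian mechanism. Table 1 collects the results.

| Privacy | Unit of excess risk | Best sum-based algorithm | Best algorithm | Ratio |
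|---|---|---|---|---|
| $(\epsilon,0)$, $\ \ln n\ll K$ | $K/(\epsilon n)$ | $0.6006$ | $0.1034$ | $5.81$ |
| $(\epsilon,\delta)$, $\ \ln n\ll\ln\frac1\delta\ll K$ | $\sqrt{K\ln(1/\delta)}/(\epsilon n)$ | $0.8493$ | $0.3003$ | $2\sqrt2$ |

Table 1: Minimax constants (rounded) for $n\gg K/\epsilon$.

## 7 Additional Related Work

**Lower Bounds.** Alabi & Wiggins (2023), following Alabi (2019), reduce to the mean estimation bounds of Bassily et al. (2014). Those bounds rest on packing (Hardt & Talwar, 2010) and fingerprinting codes (Bun et al., 2014). The closest predecessor of Theorem 5.2 is the work of Steinke & Ullman (2016), who obtain the factor $\sqrt{\ln(1/\delta)}$ by repeating each record about $\ln(1/\delta)/\epsilon$ times. We borrow their clusters, as well as the leave-one-out comparison used in fingerprinting. Our addition is the chain of Lemma 5.3.

**Optimal Constants.** Balle & Wang (2018) calibrate the Gaussian mechanism exactly. Geng & Viswanath (2016) find optimal additive noise in one dimension, and Dong et al. (2021) study the optimality of Gaussian noise among additive mechanisms in high dimension. All of these mechanisms are sum-based, as is the Euclidean noise of Hardt & Talwar (2010) and Chaudhuri et al. (2011). In the local model, Asi et al. (2022) identify exactly optimal unbiased mean estimators.

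**Reshaping Output Densities.** Defining a private density through an extremum over other datasets is an established technique. It appears in the extension theorem of Borgs et al. (2018) and the inverse sensitivity mechanism of Asi & Duchi (2020). Fang et al. (2022) work with sub-datasets, as we do. The need to control exponentially many nearby datasets at once also arises in the pure-DP query release of Fitzsimons (2026). We claim no novelty for taking such a maximum, or for bounding it by sparsification. The functions $E_I$ and $m_I$ are what yield the optimal constants.

## 8 Conclusion

We have replaced the two CGOO lower bounds of Alabi & Wiggins (2023) by asymptotically exact ones. In each regime there is a threshold. Any excess risk a fixed factor above it is achievable with probability tending to one. A fixed factor below it, every private algorithm fails on some dataset with probability tending to one.

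The constant remains open for $\delta=n^{-\Theta(1)}$, for $\ln(1/\delta)$ a small multiple of $K$, for exponentially large $n$, and for approximate DP with $n=O(K/\epsilon)$. It would also be useful to know whether the densities of Section 4, or others with the same guarantees, can be sampled efficiently.

## A Helper Lemmas for Section 5

**Lemma A.1.** *Let $v$ be uniform on the unit sphere of $\mathbb R^d$ with $d\ge2$, and let $\|y\|\le1$. For $0<u<1$,*
$$\Pr[\langle v,y\rangle\ge u]\le(1-u^2)^{(d-1)/2}\le e^{-(d-1)u^2/2}.$$

*Proof.* We may assume that $\|y\|=1$. The convex hull of the cap lies in the ball with center $uy$ and radius $\sqrt{1-u^2}$. Surface area is monotone under inclusion of convex bodies. $\square$

**Lemma A.2.** *The function $\chi$ is $1$-Lipschitz in each variable, nondecreasing in $R$, and at most $R^2/(2s)$. For $R>0$, it increases in $s$ up to $s=\varphi^{-1/2}R$, where it equals $\varphi^{-5/2}R$, and then decreases.*

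*Moreover, let $x=se$ with $s\ge0$ and $\|e\|=1$, let $\|r\|\le R$, and let $c=(x+r)/\|x+r\|$. Then*
$$\|x\|-\langle c,x\rangle\le\chi(s,R)+3|\langle r,e\rangle| .$$

*Proof.* With $u=s/\sqrt{s^2+R^2}$, we have
$$\partial_s\chi=(1-u)(1-u-u^2),\qquad \partial_R\chi=u^2\sqrt{1-u^2}.$$
The first derivative changes sign at $u=1/\varphi$. Together with $1-(1+z)^{-1/2}\le z/2$, this proves the claims about $\chi$.

Put $p=\langle r,e\rangle$. If $s+p\le0$, the error is at most $2s\le2|p|$. Otherwise, the error of $c$ for the vector $(s+p)e$ equals $\chi(s+p,\|r-pe\|)\le\chi(s,R)+|p|$. Replacing $(s+p)e$ by $x$ changes the error by at most $2|p|$. $\square$

**Lemma A.3.** *The function $s(1-\sqrt{1-e^{-2s}})$ increases up to $s=0.432\ldots$, where it equals $0.1034\ldots$, and then decreases. The function $R_0$ is uniformly continuous on $[0,\infty)$, and $\chi(s,R_0(s))\le\gamma(\lambda)$ for $0\le s<\lambda$.*

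*Proof.* With $u=\sqrt{1-e^{-2s}}$, the first function is $-\frac12(1-u)\ln(1-u^2)$. Its derivative in $u$ is $\frac u{1+u}+\frac12\ln(1-u^2)$. This derivative is concave, vanishes at $0$ with positive slope, and has its only other zero at $u=0.7606\ldots$.

The ratio $j/\sqrt{e^{2j}-1}$ tends to $0$ as $j\to0$. It increases up to the positive root $j_*=0.7968\ldots$ of $j=1-e^{-2j}$, and then decreases. So $R_0$ is continuous, and it is constant on $[j_*,\infty)$.

For $s\le j_*$, substitution gives $\chi(s,R_0(s))=s(1-\sqrt{1-e^{-2s}})$. For $s\ge j_*$, the function $\chi(s,R_0(j_*))$ is decreasing by Lemma A.2, because $j_*/R_0(j_*)=\sqrt{e^{2j_*}-1}>1$. $\square$

## B Proofs for Sections 3 and 4

*Proof of Lemma 3.1.* Let $\theta$ attain $\Lambda_I(r)$, and put $z=\sum_i\theta_ix_i$. The optimality conditions give $r-z\in P_I$ and $\langle r-z,z\rangle=\tau\|\theta\|_1$. Every $p\in P_I$ satisfies $\langle p,z\rangle\le\tau\|\theta\|_1$. So $r-z$ is the projection of $r$ onto $P_I$, and $d_I(r)=\|z\|$. Expanding $\|(r-z)+z\|^2$ proves Part 1.

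Part 2 follows from $P_J\subseteq P_I$ and from adding coefficient vectors.

For Part 3, round each $\theta_i/\tau$ to an adjacent integer $k_i$, independently and without bias. Then $\mathbb E|\tau k_i|=|\theta_i|$ and $\operatorname{Var}(\tau k_i)\le\tau|\theta_i|$. The left side of the claimed inequality therefore has expectation at most $\|r-z\|^2+2\tau\|\theta\|_1=\Lambda_I(r)$. $\square$

*Proof of Lemma 4.1.* Let $p_\sigma$ be the density of $\mathcal N(0,\sigma^2\mathrm{Id})$, and put $Z_D=\int q_D$. Note that $\kappa=\tau/\sigma^2$ and $\epsilon=\epsilon_0+2\kappa+2/n^2$.

**Total mass.** Define
$$\bar q_D(y)=(2\pi\sigma^2)^{-K/2}\exp\big(-\Lambda_{[n]}(y-x_D)/(2\sigma^2)\big).$$
By Lemma 3.1(2), $\Lambda_{[n]}(y-x_D)\le\Lambda_I(y-x_I)+2\tau(n-|I|)$. So if $I$ attains the maximum in $q_D(y)$, then
$$q_D(y)\le e^{-\epsilon_0d_I(y-x_I)}\,\bar q_D(y).\tag{6}$$
Put $p=e^{-t^2/2}=1/(4n^3)$. Lemma 3.1(3) gives
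$$\bar q_D(y)\le\sum_{k\in\mathbb Z^n}p^{\|k\|_1}\,p_\sigma\Big(y-\sum_i(1+\tau k_i)x_i\Big).\tag{7}$$
By (2), $Z_D\le\int\bar q_D\le e^{1/n^2}$.

In the other direction, the choice $I=[n]$ shows that $q_D(y)\ge p_\sigma(y-x_D)$ whenever $y-x_D\in P_{[n]}$. This event has Gaussian probability at least $1-2np\ge e^{-1/n^2}$. Hence $Z_D\ge e^{-1/n^2}$. Also, $q_D/Z_D$ and the Gaussian density share mass at least $e^{-2/n^2}$, which proves the total variation bound.

**Privacy.** Let $D'$ differ from $D$ in position $i$. Fix $y$, let $I$ attain the maximum in $q_D(y)$, and put $r=y-x_I$. There are three cases.

If $i\notin I$, the same term occurs in $q_{D'}(y)$, so $q_D(y)\le q_{D'}(y)$.

If $i\in I$ and $d_I(r)>\epsilon_0\sigma^2-1$, then (6) gives
$$q_D(y)\le e^{\epsilon_0-\epsilon_0^2\sigma^2}\bar q_D(y)=e^{\epsilon_0-1}\delta\,\bar q_D(y).$$

In the remaining case, put $I'=I\setminus\{i\}$ and $r'=r+x_i=y-x_{I'}$. Then
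$$d_{I'}(r')\le d_I(r')\le d_I(r)+1\le\epsilon_0\sigma^2 .$$
The function $F(d)=\epsilon_0d-d^2/(2\sigma^2)$ is increasing on $[0,\epsilon_0\sigma^2]$. By Parts 1 and 2 of Lemma 3.1,
$$\begin{aligned}
E_{I'}(y)&=\frac{\|r'\|^2}{2\sigma^2}+F(d_{I'}(r'))\le\frac{\|r'\|^2}{2\sigma^2}+F(d_I(r'))\\
&=\frac{\Lambda_I(r')}{2\sigma^2}+\epsilon_0d_I(r')\le E_I(y)+\kappa+\epsilon_0 .
\end{aligned}$$
The term indexed by $I'$ is the same for $D$ and $D'$. Therefore $q_D(y)\le e^{\epsilon_0+2\kappa}q_{D'}(y)$.

In all three cases, $q_D\le e^{\epsilon_0+2\kappa}q_{D'}+e^{\epsilon_0-1}\delta\,\bar q_D$. Integrate over an event $S$ and use the bounds on total mass:
$$\Pr_D[S]\le e^{\epsilon_0+2\kappa+2/n^2}\Pr_{D'}[S]+e^{\epsilon_0+2/n^2-1}\delta\le e^\epsilon\Pr_{D'}[S]+\delta.\qquad\square$$

*Proof of Corollary 4.2.* Let $K$ be the dimension of the whole transcript $y$, and let $x_i(y)$ be the concatenation of the vectors $g_m(z_i,y_{<m})$. Define $q_D(y)$ as in Algorithm 1, with $x_i(y)$ in place of $x_i$. Every pointwise inequality in the previous proof still holds.

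Only two integrals need checking. First, each Gaussian factor in (7) still integrates to one, as we see by integrating the rounds in reverse order. Second, under the original algorithm, $\langle y-x_D(y),x_i(y)\rangle$ is a sum of conditionally centered Gaussian increments whose conditional variances total at most $\sigma^2$. By the exponential supermartingale bound, its absolute value exceeds $\tau$ with probability at most $2p$. $\square$

**Lemma B.1.** *Fix $\eta\in(0,1)$, $a\ge2\eta$ and $R>R_0(a)$, and suppose that $\ln n=o(K)$. For every sufficiently small fixed $b$, there is a rotation-invariant probability density $\nu$, supported in the ball of radius $R+\eta$, such that $q_D=q_D^{a,R}$ satisfies:*

1. $q_D\le e^{(1+\eta)\epsilon}q_{D'}$ *for all neighbors* $D,D'$;
2. $\int q_D\le1+e^{-\Omega(K)}$ *for all* $D$;
3. *if* $\|X\|\le a-\eta$, *then* $q_D(X+r)\ge\nu(r)$ *outside a set of $\nu$-measure* $e^{-\Omega(K)}$.

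*Proof.* Since $R>R_0(a)$, the function $\frac1{2j}\ln(1+j^2/R^2)$ is below $1$ on $(0,a]$. It tends to $0$ as $j\to0$, so it is at most $1-\eta'$ for some $\eta'\in(0,1)$. Thus
$$V(\min\{j,a\})\le V(0)\,e^{(1-\eta')Kj}\qquad(j\ge0).\tag{8}$$
Take $\sqrt b<\min\{\eta',\eta/2\}$, and define
$$\nu(r)=\frac1Z\int_b^{\sqrt b}Ke^{-Kj}\,\mathbf 1\big[\|r\|^2\le R^2+j^2\big]\,dj .$$
This is a probability density supported on $\|r\|^2\le R^2+b$.

**Part 1.** Let $i\in I$, $r=y-X_I$ and $m=m_I(y)$. Deleting $i$ replaces $r$ by $r'=r+hx_i$. We have $d_{I\setminus\{i\}}(r')\le d_I(r)+h\le m+h$. We also have $\langle r,x_i\rangle\le b^2+d_I(r)\le(1+b)m$, and so
$$\|r'\|^2-R^2\le m^2+2(1+b)mh+h^2 .$$
Hence $m_{I\setminus\{i\}}(y)\le m+(1+b)h$. Deleting $i$ therefore reduces a term of the maximum by a factor of at most $e^{(1+2b)\epsilon}\le e^{(1+\eta)\epsilon}$. Terms that omit the changed position are the same for $D$ and $D'$, which proves Part 1.

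**Part 2.** The function $m_0(\Lambda)=\sqrt{\max\{b^2,\Lambda-R^2\}}$ is nondecreasing and $1/(2b)$-Lipschitz. By Parts 1 and 2 of Lemma 3.1,
$$m_0\big(\Lambda_{[n]}(y-X)\big)\le m_I(y)+bh(n-|I|)\quad\text{for every }I.$$
Writing $B$ for the ball $\{y:\|y\|^2\le R^2+a^2\}$, we get
$$Z\int q_D\le\int_Be^{-Km_0(\Lambda_{[n]}(y-X))}dy=\int_b^\infty Ke^{-Kj}\operatorname{vol}\{y\in B:\Lambda_{[n]}(y-X)\le R^2+j^2\}\,dj .$$
For $j\ge a$, this volume is at most $V(a)$. For $j\le a$, Lemma 3.1(3) covers the set by balls indexed by $k\in\mathbb Z^n$, of total volume
$$V(j)\sum_k\Big(1-\frac{\tau^2\|k\|_1}{R^2+j^2}\Big)_+^{K/2}\le V(j)\sum_kp^{\|k\|_1},\qquad p=\exp\Big(-\frac{K\tau^2}{2(R^2+a^2)}\Big).$$
Since $n=e^{o(K)}$, the last sum is $1+e^{-\Omega(K)}$ by (2). Splitting the integral at $\sqrt b$ and using (8),
$$Z\int q_D\le(1+e^{-\Omega(K)})\Big(Z+\frac{V(0)}{\eta'}e^{-\eta'K\sqrt b}\Big).$$
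Now $Z\ge V(0)(e^{-Kb}-e^{-K\sqrt b})$ and $\eta'\sqrt b>b$, which proves Part 2.

**Part 3.** If $r\in P_{[n]}$ and $X+r\in B$, the term $I=[n]$ gives $q_D(X+r)\ge e^{-Km_0(\|r\|^2)}/Z\ge\nu(r)$.

Let $r$ have density $\nu$. By Lemma A.1 and a union bound, with probability $1-e^{-\Omega(K)}$ we have $r\in P_{[n]}$ and $2\langle X,r\rangle\le\eta^2/2$. In that case
$$\|X+r\|^2\le(a-\eta)^2+\eta^2/2+R^2+b\le R^2+a^2 .\qquad\square$$

*Proof of Lemma 4.3.* Let $Q_D=\sum_lG_lq^l_D$ and $s=\|X\|$. Call $l$ *near* if $|\min\{s,s_N\}-s_l|<\eta$. Some grid point is within $\eta/2$ of $\min\{s,s_N\}$, so each index that is not near has $G_l\le e^{-\eta^2K/2}$.

A near index $l<N$ satisfies $|s-s_l|<\eta$, so Part 3 of Lemma B.1 applies to it. Together with Part 2, this gives $\int Q_D=1\pm e^{-\Omega(K)}$. It also shows that the law of $r=y-X$ is within total variation distance $e^{-\Omega(K)}$ of a mixture of rotation-invariant laws, one for each near index.

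Replacing a record changes $s$ by at most $2h$, so it changes each $G_l$ by a factor of at most $e^{4\eta\epsilon}$. It changes each $q_D^l$, including $q_D^N$, by a factor of at most $e^{(1+\eta)\epsilon}$. Normalization adds $e^{-\Omega(K)}$ to the privacy loss, and this is $o(\epsilon)$ because $\epsilon\ge1/n$. The algorithm is therefore $(1+6\eta)\epsilon$-DP for large $K$.

For accuracy, note that under each law in the mixture, the component of $r$ along $X$ is $o(1)$ with probability $1-o(1)$. We apply Lemma A.2, in units of $K/\epsilon$.

- For a near index $l<N$, we have $\|r\|\le R_0(s+3\eta)+2\eta$. The error is at most $\chi(s,R_0(s))+R_0(s+3\eta)-R_0(s)+2\eta+o(1)$.
- If $l=N$ is near, then $s\ge1/\eta$. Here $\|r\|$ has a Gamma distribution with mean $2$ and variance $4/K$. With probability $1-o(1)$, the error is at most $\chi(s,3)+o(1)\le9\eta/2+o(1)$.

Uniform continuity of $R_0$ (Lemma A.3) completes the proof. $\square$

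## C Proof of Proposition 6.1

Fix $\eta\in(0,1)$. Put $a=1-\eta$ in the pure case, and $a=(1-\eta)\sqrt{2L/K}$ in the approximate case. In both cases $a^2K\to\infty$. Fix $t>0$ and $u\in(0,1)$ with $C=u/\sqrt{1-u^2}>t$, and put $s=2taK/\epsilon=o(n)$.

Any two vectors of norm $s$ at distance at most $2$ are the sums of neighboring datasets of unit vectors. Average the algorithm over the orthogonal group, which preserves privacy. On the sum $se_0$, with $e_0$ a unit vector, its output then has the form
$$c=Ue_0+\sqrt{1-U^2}\,W,$$
where $W$ is uniform on the unit sphere of $e_0^\perp$ and independent of $U$.

It suffices to show that $\Pr[U\ge u]=o(1)$. The original algorithm then has error at least $s(1-u)$ with probability $1-o(1)$ on some sum of norm $s$. Taking $t=\varphi^{-1/2}$, $u\downarrow1/\varphi$ and $\eta\downarrow0$ gives the stated constants.

Fix a small $\beta>0$ and a unit vector $e_1\perp e_0$. Rotate the pair $(e_0,e_1)$ by the angle $\psi=\beta a$ to obtain $(e_0',e_1')$, so that $e_1'=-\sin\psi\,e_0+\cos\psi\,e_1$. The sums $se_0$ and $se_0'$ are joined by $N=\lceil s\psi/2\rceil$ steps of length at most $2$, so (1) applies to them. Here $\epsilon N\le t\beta a^2K+1$.

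Let $c_\perp$ be the component of $c$ orthogonal to $e_0$ and $e_1$, and define
$$S=\{c:-\langle c,e_1'\rangle>A\|c_\perp\|\},\qquad A=\frac{C\sin\psi+a\cos\psi}{\sqrt{1-a^2}},\qquad \pi_0=(1-a^2)^{(K-2)/2}.$$

On input $se_0$, the event $S$ occurs whenever $U\ge u$ and $\langle W,e_1\rangle<-a$. The density of $\langle W,e_1\rangle$ at $x$ is $\Theta(\sqrt K)(1-x^2)^{(K-4)/2}$. Integrating over $[-a-K^{-1/2},-a]$ gives
$$\Pr_{se_0}[S]\ge\Pr[U\ge u]\;\pi_0\,e^{-o(a^2K)} .$$

On input $se_0'$, Lemma A.1 gives
$$\Pr_{se_0'}[S]\le(1+A^2)^{-(K-2)/2}=\pi_0\exp\big(-(K-2)a^2(C\beta+O(\beta^2))\big).$$

In the approximate case we also have $N\delta=O(L)e^{-L}\le\pi_0e^{-\eta a^2K/2}$ for large $K$. In the pure case $N\delta=0$. By (1),
$$\Pr[U\ge u]\le e^{(t\beta+o(1))a^2K}\Big(e^{-(C\beta+O(\beta^2))a^2K}+e^{-\eta a^2K/2}\Big).$$
Since $C>t$, the right side tends to zero once the constant $\beta$ is small enough. $\square$
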